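# Near-Optimal Cut and Branch Selection for Integer Programs with Few Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample complexity bounds for learned cut selection compare a learned rule with the best rule in a class. They do not say how good any rule can be. We study this question for integer programs with $m$ constraints, coefficients bounded by $\Delta$, and arbitrary bounds on the variables. Let $K\approx m\log(2\Delta)$. We prove that every such program is solved by a branch-and-bound tree with general disjunctions of size $2^{K\,\mathrm{polylog}\,K}$, whatever the number of variables, the right-hand side, the bounds and the objective. Earlier techniques give a bound of this kind that is doubly exponential in $K$. The tree can be generated in polynomial space and in time $2^{K\,\mathrm{polylog}\,K}$ times a polynomial. If the objective coefficients are also bounded by $\Delta$, then $2^{K\,\mathrm{polylog}\,K}$ Chvátal–Gomory cuts at the root close the integrality gap, and we show that $2^{\Omega(K)}$ cuts are sometimes necessary. The main tool is a flatness theorem whose width bound does not depend on the number of variables.

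## 1 Background and motivation

Cheng, Khalife, Fiedorowicz and Basu [8] use a neural network to map an integer program to the multipliers of a sequence of Chvátal–Gomory (CG) cuts. Building on Balcan et al. [1], they bound the number of sample instances needed to compete with the best network of a given architecture. They leave open how to make good choices efficiently throughout the branch-and-cut tree.

A guarantee of this type is useful to the extent that good choices exist. This leads to the question studied here.

> If cuts and disjunctions may be chosen for each instance, how small can the tree be made?

The natural parameters are the number $m$ of constraints, which is the dimension of a multiplier vector, and the largest coefficient $\Delta$. Dynamic programming solves these programs in time $f(m,\Delta)$ times a polynomial [12, 19]. Branching on variables has no such guarantee: it can need exponentially many nodes when $m=1$ and $\Delta=2$ [16]. We show that well-chosen disjunctions remove the dependence on the number of variables, with nearly the same exponent as the fastest known algorithms.

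### 1.1 Known bounds for branch-and-cut

Let $n$ be the number of variables and $u$ the vector of their upper bounds. The closest results we know are the following.

1. Lenstra's algorithm [18] gives trees of size $n^{O(n)}$, and Cook, Coullard and Turán [9] turn these into cutting plane proofs. Grouping equal columns replaces $n$ by $(2\Delta+1)^m$. The resulting bound is independent of $n$ but doubly exponential in $m\log(2\Delta)$.

2. Beame et al. [2] introduced a divide-and-conquer branching scheme, which Dadush and Tiwari [10] and Fleming et al. [13] converted into CG cuts. Applied here, it gives size $(2\Delta\|u\|_1)^{O(m\log n)}$. This is $2^{O(m^3)}$ for a binary program with $2^m$ distinct $0/1$ columns, and $\Delta^{O(\log\Delta)}$ for a knapsack with $\Delta$ items.

3. The lower bound of Gläser and Pfetsch [15] shows that size $2^{m^{\Omega(1)}}$ is sometimes necessary, even when $\Delta=1$.

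**Our approach and results.** Theorem 2.3 gives trees whose exponent is nearly linear in $m\log(2\Delta)$. For a knapsack with weights at most $\Delta$, the size is $\Delta^{O((\log\log\Delta)^4)}$ for any number of items and any profits. Section 3 determines the worst-case number of CG cuts needed at the root, up to polylogarithmic factors in the exponent. The proof has three parts.

1. A flatness theorem gives a dichotomy at each node. Either all nearby right-hand sides in the column lattice have cheap integer solutions, or some multiplier vector rounds to a direction in which the node is thin.

2. We branch on that direction and append it as a new row, much as one does with sequential CG cuts. Variables with a large rounding error can vary only a little in total, and we set them aside. A lattice determinant doubles in each round, so there are few rounds.

3. The variables set aside perturb the right-hand side seen by the others. Branching on the whole perturbation in every round would make the exponent quadratic. We update the rows on the schedule of a binary counter, which keeps it nearly linear.

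**Comparison with prior work on programs with few constraints.** For bounded variables, Eisenbrand and Weismantel [12] obtained running time $(m\Delta)^{O(m^2)}$, up to polynomial factors. Chen, Mao and Zhang [6, 7] recently made the exponent of $\Delta$ linear in $m$. Jansen and Schumacher obtained $2^{O_\eta(m\log^2m)}\Delta^{(1+\eta)m}$, as reported in [7]. That running time is better than ours. To our knowledge, these algorithms give neither small branch-and-bound trees nor polynomial space. Rohwedder and Węgrzycki [21] achieve polynomial space and time $(m\Delta)^{O(m(\log m+\log\log\Delta))}$ for variables without upper bounds. Corollary 2.4 allows upper bounds.

Several ingredients are borrowed. Lemma A.2 is a form of Bogolyubov's argument, and Lemma A.3 starts from the classical greedy growth of subset sums; see [23] for both. Reserving a few items to repair a rounded solution follows the absorption method [20] and dense subset sum algorithms [14]. The determinant potential resembles those of rescaling algorithms [11], and the update schedule is that of Bentley and Saxe [3]. The last phase of our tree adapts [2].

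## 2 Formal statement of results

Logarithms are in base 2, and $\|\cdot\|$ is the Euclidean norm. We write $\lfloor\alpha\rceil=\lfloor\alpha+1/2\rfloor$, applied entrywise to vectors, and $\|\alpha\|_{\mathbb T}=|\alpha-\lfloor\alpha\rceil|$. A set used as a subscript selects coordinates of a vector or columns of a matrix. The *width* of a linear function on a polytope is its maximum minus its minimum.

### 2.1 Preliminaries

We consider programs with integer data,

$$\mathrm{OPT}=\min\{c^{\mathsf T}x: Ax=b,\ 0\le x\le u,\ x\in\mathbb Z^n\},\tag{1}$$

where $A$ has $m$ rows and every $u_i\ge1$. We set $\mathrm{OPT}=\infty$ if (1) is infeasible. Let

$$\Delta_i=\max\{1,\max_j|A_{ij}|\},\qquad \Delta=\max_i\Delta_i,\qquad K=1+\sum_{i=1}^m\log(2\Delta_i).$$

The variable bounds are not counted in $m$. Programs with constraints $Ax\le b$, $x\ge0$ and a bounded relaxation are covered by adding slack variables and redundant upper bounds. The slack variables can afterwards be substituted out of every disjunction and cut.

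**Definition 2.1 (Branch-and-bound tree).** The root is the linear relaxation of (1). An internal node $Q$ has the children $Q\cap\{w^{\mathsf T}x\le\beta\}$ and $Q\cap\{w^{\mathsf T}x\ge\beta+1\}$ for some $w\in\mathbb Z^n$ and $\beta\in\mathbb Z$. The tree *solves* (1) if $c^{\mathsf T}x\ge\mathrm{OPT}$ on every leaf. Its *size* is its number of nodes.

If a tree solves (1), then $\mathrm{OPT}$ is the smallest linear programming (LP) value among its leaves. For an infeasible program, all leaves are empty.

**Definition 2.2 (CG cuts).** A CG cut for a nonempty polytope $Q$ is an inequality $w^{\mathsf T}x\le\lfloor\max_{y\in Q}w^{\mathsf T}y\rfloor$ with $w\in\mathbb Z^n$. In a sequence of cuts, each is taken with respect to the polytope left by the earlier ones.

### 2.2 Our results

**Theorem 2.3.** Every program (1) is solved by a branch-and-bound tree of size

$$2^{O(K\log^4K+m\log^6K)}\le2^{O(K\log^6K)}.\tag{2}$$

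A deterministic algorithm generates the tree in polynomial working space and in time (2) times a polynomial in the input length.

**Corollary 2.4.** Within the same time and space, one can find an optimal solution of (1) or report that none exists.

Both rest on the following statement. The vectors $v_j$ should be read as unit changes to the variables, which we call *moves*, and $\theta$ as a multiplier vector.

**Theorem 2.5 (Flatness for many variables).** There is an absolute constant $C_0\in\mathbb N$ with the following property. Let $\kappa\ge\max\{9,r\}$ be an integer. Let $V$ be a rational matrix with columns $v_1,\dots,v_N\in\mathbb R^r$ of norm at most 1. Suppose that $\Lambda=V\mathbb Z^N$ satisfies

$$|\Lambda\cap[-h,h]^r|\le(2h)^\kappa\quad\text{for all integers }h\ge1.\tag{3}$$

Given costs $c_j\ge0$ and a budget $\Gamma\ge0$, put

$$P(\Gamma)=\{\xi\in[0,1]^N:\|V\xi\|_\infty\le3,\ c^{\mathsf T}\xi\le\Gamma\},\qquad\Lambda^*=\{\theta\in\mathbb R^r:V^{\mathsf T}\theta\in\mathbb Z^N\}.$$

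Then at least one of the following holds.

- **(a)** Every $s\in\Lambda$ with $\|s\|_\infty\le3$ equals $Vz$ for some $z\in\{0,1\}^N$ with $c^{\mathsf T}z\le\Gamma$.
- **(b)** Some $\theta$ with $\operatorname{dist}(\theta,\Lambda^*)\ge1/3$ satisfies $\sum_j\|\theta^{\mathsf T}v_j\|_{\mathbb T}\,\xi_j\le\kappa^{C_0}$ for all $\xi\in P(\Gamma)$.

The bound in (b) does not involve $N$. The distance condition excludes multipliers that merely reproduce an integer combination already in the row space.

## 3 Application to cut selection at the root

The networks in [8] output the multipliers of $k$ sequential CG cuts for the root. The next two results show how large $k$ must be before the best multipliers close the integrality gap on every instance.

**Theorem 3.1.** Let $K'=2+m\log(2\Delta)+\log\max\{1,\|c\|_\infty\}$. For every program (1) there is a sequence of $2^{O(K'\log^6K')}$ CG cuts after which the LP value equals $\mathrm{OPT}$.

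**Theorem 3.2.** Let $m\ge3$, and let $m\log(2\Delta)$ be sufficiently large. There is an infeasible binary program with $m$ equations and coefficients bounded by $\Delta$ whose relaxation cannot be emptied by fewer than $2^{\Omega(m\log(2\Delta))}$ CG cuts.

Thus, for $m\ge3$ and $\|c\|_\infty\le\Delta$, the worst-case number of cuts is $2^{\widetilde\Theta(m\log(2\Delta))}$. The lower bound uses the piecewise structure of CG cuts that underlies the sample complexity bounds of [1, 8]. Short sequences of cuts have too few distinct behaviours to refute all instances.

## 4 Discussions and open questions

For fixed $m$, our bound falls short of a polynomial in $\Delta$ by a factor $(\log\log\Delta)^4$ in the exponent. We do not know whether a polynomial bound holds. Theorem 3.2 concerns CG cuts only, and we prove no matching lower bound for trees. Theorem 3.1 depends on $\|c\|_\infty$, whereas Theorem 2.3 does not.

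For learning, the results give a benchmark and an explicit rule that attains it. They do not show that a small feedforward network represents this rule, or that training would find it. Our rule finds each multiplier by an exponential search, but one LP checks whether a proposed multiplier is thin. A learned predictor could therefore be tried first, with the search as a fallback.

## References

[1] M.-F. Balcan, S. Prasad, T. Sandholm, E. Vitercik. Sample complexity of tree search configuration: cutting planes and beyond. NeurIPS 2021.

[2] P. Beame et al. Stabbing planes. ITCS 2018.

[3] J. Bentley, J. Saxe. Decomposable searching problems I. J. Algorithms, 1980.

[4] C. Blair, R. Jeroslow. The value function of an integer program. Math. Programming, 1982.

[5] V. Chvátal. Edmonds polytopes and a hierarchy of combinatorial problems. Discrete Math., 1973.

[6] L. Chen, Y. Mao, G. Zhang. Bounded integer programming in almost $N^{2d}$ time. arXiv:2610.25955.

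[7] L. Chen, Y. Mao, G. Zhang. Bounded integer programming via min-plus convolution. arXiv:2611.24386.

[8] H. Cheng, S. Khalife, B. Fiedorowicz, A. Basu. Sample complexity of algorithm selection using neural networks and its applications to branch-and-cut. arXiv:2402.02328.

[9] W. Cook, C. Coullard, G. Turán. On the complexity of cutting-plane proofs. Discrete Appl. Math., 1987.

[10] D. Dadush, S. Tiwari. On the complexity of branching proofs. arXiv:2006.04124.

[11] J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. Math. Programming, 2008.

[12] F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. arXiv:1707.00481.

[13] N. Fleming et al. On the power and limitations of branch and cut. arXiv:2102.05019.

[14] Z. Galil, O. Margalit. An almost linear-time algorithm for the dense subset-sum problem. SIAM J. Comput., 1991.

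[15] M. Gläser, M. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320.

[16] R. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. Math. Programming, 1974.

[17] R. Kannan, L. Lovász. Covering minima and lattice-point-free convex bodies. Ann. of Math., 1988.

[18] H. W. Lenstra. Integer programming with a fixed number of variables. Math. Oper. Res., 1983.

[19] C. Papadimitriou. On the complexity of integer programming. J. ACM, 1981.

[20] V. Rödl, A. Ruciński, E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. Combin. Probab. Comput., 2006.

[21] L. Rohwedder, K. Węgrzycki. Space-efficient algorithm for integer programming with few constraints. 2024.

[22] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[23] T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

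## A Auxiliary lemmas

**Lemma A.1 (Known results).**

1. [17] A nonempty polytope in $\mathbb R^d$ without integer points has width $O(d^2)$ in some nonzero integer direction.
2. [22, Chapters 4–5] If $R$ and $\sigma$ are rational and $Rz=\sigma$ has no integer solution, then some $y$ has $y^{\mathsf T}R$ integral and $y^{\mathsf T}\sigma\notin\mathbb Z$. One can decide this and find $y$ in polynomial time.
3. [10, Theorem 1.4] To *enumerate* $w\in\mathbb Z^n$ at a node $Q$ is to create the child $Q\cap\{w^{\mathsf T}x=\beta\}$ for each integer $\beta$ in the range of $w^{\mathsf T}x$ on $Q$. Suppose a tree of enumerations has $T$ nodes, and each leaf is empty or has an enumeration with no children. Then at most $2T$ CG cuts empty its root.
4. [9; 22, Section 23.1] For each CG cut of a face $F$ of a rational polytope $Q$, some CG cut of $Q$ removes the same points from $F$.
5. [12, Theorem 7] If (1) is feasible, its integrality gap is at most $\|c\|_\infty\,m(2m\Delta+1)^m$.

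In the next two lemmas and in Section B.1, $\Lambda$ satisfies (3). A quantity is *polynomial* if it is at most $\kappa^{O(1)}$. For a set $X$, we write $hX=X+\dots+X$ with $h$ summands.

We will use one consequence of (3). If $\ell$ and $1/\varepsilon$ are polynomial, then $(1+\varepsilon)^{i_0}>(2(i_0+1)\ell)^\kappa$ for some polynomial $i_0$. Hence:

**(G)** A chain of nonempty sets $Z_0\subseteq Z_1\subseteq\cdots\subseteq\Lambda$ with $Z_i\subseteq[-(i+1)\ell,(i+1)\ell]^r$ cannot grow by a factor larger than $1+\varepsilon$ in each of its first $i_0$ steps.

**Lemma A.2.** Let $1/\delta$ be polynomial. There is a polynomial $\ell$, depending only on $\kappa$ and $\delta$, with the following property. Let $X=-X\subseteq\Lambda$ contain $0$ and lie in the unit ball, and put

$$\Theta=\{\theta:\|\theta^{\mathsf T}x\|_{\mathbb T}\le\delta\text{ for all }x\in X\}.$$

If $s\in\Lambda$ satisfies $\|\theta^{\mathsf T}s\|_{\mathbb T}\le1/6$ for all $\theta\in\Theta$, then $s\in\ell X$.

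*Proof.* By (G), there is a polynomial $h\ge1$ such that $Z=hX$ satisfies $|Z+X|\le(1+\delta)|Z|$. Thus $|(Z+x)\triangle Z|\le2\delta|Z|$ for $x\in X$. Let $\varphi(\theta)$ be the average of $e^{2\pi i\theta^{\mathsf T}z}$ over $z\in Z$. For $x\in X$,

$$4\|\theta^{\mathsf T}x\|_{\mathbb T}\,|\varphi(\theta)|\le|e^{2\pi i\theta^{\mathsf T}x}-1|\,|\varphi(\theta)|\le2\delta.$$

So $|\varphi(\theta)|\ge1/2$ implies $\theta\in\Theta$, and then $\cos(2\pi\theta^{\mathsf T}s)\ge1/2$.

Let $\mu$ be the distribution of $\sum_{a=1}^J(z_a-z_a')$, where all the terms $z_a,z'_a$ are independent and uniform in $Z$. Fourier inversion on the torus $\mathbb R^r/\Lambda^*$, with its Haar probability measure, gives

$$\mu(s)=\int|\varphi(\theta)|^{2J}\cos(2\pi\theta^{\mathsf T}s)\,d\theta\ \ge\ \tfrac12\mu(0)-\tfrac32\,4^{-J}.$$

The number $\mu(0)$ is the collision probability of a distribution on $JhX$, so $\mu(0)\ge(2Jh)^{-\kappa}$. For a polynomial $J$ we get $\mu(s)>0$, and hence $s\in2JhX$. Since $0\in X$, any uniform upper bound on $2Jh$ serves as $\ell$. ∎

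**Lemma A.3 (Absorption).** Let $\ell$ be polynomial. There is a polynomial $f$, depending only on $\kappa$ and $\ell$, with the following property. For every set $E$ of moves there are $F\subseteq E$ and $p\in\Lambda$, with $|F|\le f$ and $\|p\|\le f$, such that every point of $p+\ell X$ is the sum of a subset of the moves in $F$. Here $X=\{0\}\cup\{\pm v_j:j\in E\setminus F\}$.

*Proof.* By (G) there is a polynomial $h_0$ such that, whatever $X$ turns out to be, some $Y=h\ell X$ with $1\le h\le h_0$ satisfies $|Y+\ell X|\le\frac54|Y|$. Put $\varepsilon=1/(4h_0\ell)$.

Start with $F_1=\emptyset$. While some unused move of $E$ enlarges the set $Z_1$ of subset sums of $F_1$ by a factor larger than $1+\varepsilon$, add it to $F_1$. By (G), this stops after polynomially many steps. Construct $F_2$ and $Z_2$ from $E\setminus F_1$ in the same way, and let $F=F_1\cup F_2$.

For $a\in\{1,2\}$, the function $y\mapsto|(Z_a+y)\setminus Z_a|$ is even and subadditive. It is at most $\varepsilon|Z_a|$ on $X$, hence at most $|Z_a|/4$ on $Y$. By averaging, there is $p_a\in Z_a$ such that $Y_a=\{y\in Y:p_a+y\in Z_a\}$ has at least $\frac34|Y|$ elements.

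For $s\in\ell X$, the sets $Y_1$ and $s-Y_2$ both lie in $Y+\ell X$, so they intersect. Therefore $p_1+p_2+s\in Z_1+Z_2$. Take $p=p_1+p_2$. ∎

The determinant of a lattice is taken within its span, with $\det\{0\}=1$.

**Lemma A.4.** Let $R_B$ be rational with columns of norm at most $1/2$, and let $\Lambda=R_B\mathbb Z^B$. Let $\theta$ be rational with $\operatorname{dist}(\theta,\Lambda^*)\ge1/4$. Append the row $8(\theta^{\mathsf T}R_B-w^{\mathsf T})$, where $w$ is integral, and keep only the columns in a set $B'\subseteq B$. The lattice $\Lambda'$ generated by the resulting columns satisfies $\det\Lambda'\ge2\det\Lambda$.

*Proof.* Let $\Lambda''=R_{B'}\mathbb Z^{B'}$, and restore the deleted columns to it one at a time. A column that changes the lattice either gives a superlattice of index at least 2, or raises the rank and multiplies the determinant by at most $1/2$. So either $\Lambda''=\Lambda$ or $\det\Lambda''\ge2\det\Lambda$.

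Dropping the last coordinate maps $\Lambda'$ onto $\Lambda''$, with kernel contained in $\{0\}\times8\mathbb Z$. If the kernel is nontrivial, then $\det\Lambda'\ge8\det\Lambda''$ and we are done.

Otherwise $w_{B'}$ is orthogonal to the kernel of $R_{B'}$, so $w_{B'}=R_{B'}^{\mathsf T}\theta^*$ for some $\theta^*$. Let $y$ be the projection of $\theta-\theta^*$ onto the span of $\Lambda''$. Then $\Lambda'$ is the graph of $s\mapsto8y^{\mathsf T}s$ over $\Lambda''$, so

$$\det\Lambda'=\sqrt{1+64\|y\|^2}\,\det\Lambda''.$$

This suffices if $\Lambda''\ne\Lambda$. If $\Lambda''=\Lambda$, then $\theta-y\in\Lambda^*$, so $\|y\|\ge1/4$ and the factor exceeds 2. ∎

## B Proofs of main results

### B.1 Proof of Theorem 2.5

Suppose that (a) fails for a point $s$. We prove (b).

**Parameters.** Choose the following polynomial quantities in order:

- an integer $d$ with $2^d>(2d)^\kappa$;
- $\ell$ from Lemma A.2 for $\delta=1/(6d)$, and $f$ from Lemma A.3;
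- a width bound $\omega\ge1$ from Lemma A.1(1), valid in all dimensions up to $d$;
- an integer $q>8\omega$, and $\beta=4(q+f+\kappa)$.

Call a move *cheap* if its cost is at most $\Gamma/(2(f+q))$. Apply Lemma A.3 to the cheap moves to obtain $F$, $p$ and $X$. Let $E_1$ be the set of cheap moves outside $F$, and let $\Theta$ be as in Lemma A.2.

**A space of small dimension.** For $\theta\in\Theta$, let $\rho_\theta\in\mathbb R^{E_1}$ have entries $\theta^{\mathsf T}v_j-\lfloor\theta^{\mathsf T}v_j\rceil$. Let $\mathcal W_1$ be the span of these vectors. Taking $\theta$ small shows that $\mathcal W_1$ contains the rows of $V_{E_1}$. It is spanned by these rows and the integer vectors $V_{E_1}^{\mathsf T}\theta-\rho_\theta$, so it is a rational subspace.

Any $d$ moves of $E_1$ have two equal subset sums, by (3). They therefore support a nonzero vector $g$ with entries in $\{0,\pm1\}$ and $Vg=0$. For $\theta\in\Theta$, the number $\rho_\theta^{\mathsf T}g$ is an integer of absolute value at most $d\delta<1$, so it vanishes. Thus any $d$ coordinates are linearly dependent on $\mathcal W_1$, and $\dim\mathcal W_1<d$.

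Start with $E=E_1$, and let $\mathcal W$ denote the projection of $\mathcal W_1$ onto the coordinates in $E$. While $\mathcal W$ contains a nonzero vector with at most $q$ nonzero entries, delete its support from $E$. Each deletion lowers $\dim\mathcal W$. After at most $dq$ moves have been deleted,

$$\text{every nonzero vector of }\mathcal W\text{ has more than }q\text{ nonzero entries.}\tag{4}$$

Every $\xi\in P(\Gamma)$ has total weight at most $U=2(f+q)+f+dq$ outside $E$. Define

$$\mathcal C=\{\xi\in[0,1]^E:c_E^{\mathsf T}\xi\le\Gamma/2\},\qquad\mathcal C'=\{\xi\in\mathcal C:\|V_E\xi\|\le\beta/4\}.$$

If $\xi\in P(\Gamma)$, then $\xi_E/(U+\kappa)\in\mathcal C'$. So it is enough to find $\theta$ with $\operatorname{dist}(\theta,\Lambda^*)\ge1/3$ for which

$$\sum_{j\in E}\|\theta^{\mathsf T}v_j\|_{\mathbb T}\,\xi_j\quad\text{is polynomially bounded on }\mathcal C'.\tag{5}$$

Setting coordinates to zero preserves membership in $\mathcal C$. Hence, for any $\rho\in\mathbb R^E$ and $\xi\in\mathcal C$,

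$$\sum_j|\rho_j|\xi_j\le2\max_{\zeta\in\mathcal C}\rho^{\mathsf T}\zeta-\rho^{\mathsf T}\xi.\tag{6}$$

**Case 1: $V_E\mathbb Z^E\ne\Lambda$.** A nontrivial character of the quotient group gives a vector $\theta$ with $\theta^{\mathsf T}v_j\in\mathbb Z$ for all $j\in E$, and $\theta^{\mathsf T}v_i\notin\mathbb Z$ for some $i$. After replacing $\theta$ by an integer multiple, $\|\theta^{\mathsf T}v_i\|_{\mathbb T}\ge1/3$. Since $\|v_i\|\le1$, we get $\operatorname{dist}(\theta,\Lambda^*)\ge1/3$. The sum in (5) is zero.

**Case 2: $V_E\mathcal C$ does not contain the ball of radius $\beta$ about $0$ in the span of $\Lambda$.** Then some unit vector $y$ in that span satisfies $y^{\mathsf T}V_E\xi\le\beta$ on $\mathcal C$. By (6), $\sum_j|y^{\mathsf T}v_j|\xi_j\le3\beta$ on $\mathcal C'$. So $\theta=y/2$ satisfies (5). The projection of a point of $\Lambda^*$ onto the span of $\Lambda$ is zero or has norm at least 1. Thus $\operatorname{dist}(\theta,\Lambda^*)\ge1/2$.

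**Case 3: neither case applies.** Put $s_0=s-p$, so that $\|s_0\|\le\beta/4$. The slice $\Sigma=\{\xi\in\mathcal C:V_E\xi=s_0\}$ is nonempty.

*Claim. No $g\in\mathbb Z^E$ and $\xi\in\Sigma$ satisfy $g-\xi\perp\mathcal W$.*

Suppose they do. Replace $\xi$ by a cheapest vertex of $\{\xi\in[0,1]^E:g-\xi\perp\mathcal W\}$. This vertex lies in $\Sigma$ and has at most $d$ fractional entries. Let $z=\lfloor\xi\rfloor$ and $s'=V_E(g-z)=s_0-V_Ez$. For $\theta\in\Theta$, with $\rho_\theta$ restricted to $E$,

$$\theta^{\mathsf T}s'\equiv\rho_\theta^{\mathsf T}(g-z)=\rho_\theta^{\mathsf T}(\xi-z)\pmod1.$$

The last quantity has absolute value at most $d\delta=1/6$. By Lemma A.2, $s'\in\ell X$. By Lemma A.3, $p+s'$ is a subset sum of $F$. Thus $s=V_Ez+(p+s')$ is a sum of distinct moves, of total cost at most $\Gamma/2+\Gamma/2$. This contradicts the choice of $s$ and proves the claim.

Take a basis of the lattice of integer vectors in the row space of $V_E$, and extend it to a basis $w^1,\dots,w^a$ of $\mathcal W\cap\mathbb Z^E$. This basis extends to a basis of $\mathbb Z^E$, so the map $g\mapsto((w^i)^{\mathsf T}g)_{i\le a}$ sends $\mathbb Z^E$ onto $\mathbb Z^a$.

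The coordinates of this map that come from the row space are constant on $\Sigma$. They are integers, because $s_0\in\Lambda=V_E\mathbb Z^E$. By the claim, there are further coordinates, and the image of $\Sigma$ in them has no integer point. Lemma A.1(1) now gives $w\in\mathcal W\cap\mathbb Z^E$, outside the row space of $V_E$, with width at most $\omega$ on $\Sigma$.

Let $\theta$ be an optimal dual multiplier for the equations in $\max\{w^{\mathsf T}\xi:\xi\in\Sigma\}$, and put $\rho=w-V_E^{\mathsf T}\theta$. Then $M=\max_{\xi\in\mathcal C}\rho^{\mathsf T}\xi$ is attained on $\Sigma$, so $\rho^{\mathsf T}\xi\ge M-\omega$ on $\Sigma$.

Let $\xi\in\mathcal C'$. Since $\|2s_0-V_E\xi\|\le\beta$, some $\xi'\in\mathcal C$ has $V_E\xi'=2s_0-V_E\xi$. The midpoint of $\xi$ and $\xi'$ lies in $\Sigma$, which gives $\rho^{\mathsf T}\xi\ge M-2\omega$. Taking $\xi=0$ shows that $M\le2\omega$. Now (6) yields

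$$\sum_j|\rho_j|\xi_j\le M+2\omega\le4\omega\qquad(\xi\in\mathcal C').\tag{7}$$

As $\|\theta^{\mathsf T}v_j\|_{\mathbb T}\le|\rho_j|$, this proves (5).

Finally, suppose that $\|\theta-\theta^*\|<1/2$ for some $\theta^*\in\Lambda^*$. Then $w-V_E^{\mathsf T}\theta^*$ is a nonzero integer vector of $\mathcal W$. By (4) it has more than $q$ nonzero entries, and $|\rho_j|\ge1/2$ at each of them. The indicator vector of $q$ such entries lies in $\mathcal C'$ and violates (7). Hence $\operatorname{dist}(\theta,\Lambda^*)\ge1/2$. ∎

### B.2 Proof of Theorem 2.3

We use both ordinary branchings and enumerations. Enumerating a vector of width $W$ creates at most $W+1$ children. It can be replaced by $O(W+1)$ ordinary branchings whose additional leaves are empty. Empty nodes are always leaves. For $J\subseteq[n]$, put

$$\operatorname{diam}_J(Q)=\max_{x,x'\in Q}\sum_{i\in J}|x_i-x'_i|.$$

**Parameters.** Let $\kappa=2^L$ be the smallest power of two that is at least $C_1K^2$. Define

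$$H=48\kappa^{C_0},\qquad\tau_l=(\kappa^2H)^{-(l+1)}\ \ (0\le l\le L),\qquad D=1/\tau_L,\qquad\Phi=\sum_{i=1}^m\log(D\Delta_i).$$

Then $\log D=O(\log^2\kappa)$ and $m\le K\le\Phi\le K+m\log D$. We can therefore fix the absolute constant $C_1$ so that $\kappa\ge10\Phi$.

**Stages.** A *stage-$t$ node* is a node $Q$ together with a partition $[n]=B\cup S$ and a rational matrix $R$ with $n$ columns and $r=m+t$ rows. The set $S$ holds the variables that have been set aside.

The first $m$ rows of $R$ are the rows of $A$, with row $i$ divided by $D\Delta_i$. Each of the $t$ *added rows* has the form

$$\rho=8(R'^{\mathsf T}\theta-w),\qquad w=\lfloor R'^{\mathsf T}\theta\rceil,\tag{8}$$

where $R'$ consists of the rows above it. In particular, all entries of $R$ have absolute value at most 4.

Let $\nu(a)$ be the exponent of 2 in the integer $a$. The first $m$ rows have *level* $L$. At stage $t$, the added row number $t'$ has level $\max\{\nu(a):t'\le a\le t\}$. We maintain six properties.

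- **(I1)** $Rx$ is constant on $Q$.
- **(I2)** A row $\rho$ of level $l$ satisfies $|\rho_i|\le\tau_l$ for all $i\in B$.
- **(I3)** Every added row $\rho$ satisfies $\sum_{i\in B}|\rho_i||x_i-x_i'|\le H$ for all $x,x'\in Q$.
- **(I4)** For every row $\rho$, the width of $\rho_B^{\mathsf T}x_B$ on $Q$ is at most $1+t/\kappa$.
- **(I5)** $\operatorname{diam}_S(Q)\le tD/\kappa$.
- **(I6)** The lattice $\Lambda=R_B\mathbb Z^B$ has determinant at least $2^{t-\Phi}$.

The root is a stage-0 node with $S=\emptyset$. There, (I6) follows from the Cauchy–Binet formula, since every nonzero maximal minor of a basis of $\Lambda$ has absolute value at least $\prod_i(D\Delta_i)^{-1}$.

As long as $r\le\kappa$, property (I2) shows that the columns of $R_B$ have norm at most $1/2$, so $\det\Lambda\le1$. By (I6) and induction, every stage that we reach has

$$t\le\Phi,\qquad r\le2\Phi.$$

In a point of $R\mathbb Z^n$, coordinate $i\le m$ is a multiple of $1/(D\Delta_i)$. By (8), each later coordinate is determined modulo 8 by the earlier ones. Hence, for $h\ge1$, a cube of side $2h$ contains at most

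$$2^\Phi(3h)^r\le(2h)^\kappa\tag{9}$$

points of $R\mathbb Z^n$. A superset of size at most $2^\Phi(3h)^r$ can be listed coordinate by coordinate. In particular, $\Lambda$ satisfies (3).

We now describe how a stage-$t$ node is processed.

**Step 1: the moves.** Pick $\bar x\in Q$, and find an optimal vertex $x^*$ of

$$\min\{c_B^{\mathsf T}x_B:R_Bx_B=R_B\bar x_B,\ 0\le x_B\le u_B\}.$$

Let $\pi$ be an optimal dual multiplier for the equations, with $\pi=0$ if $c=0$. Let $\bar c$ be an integer vector that is a positive multiple of $c_B-R_B^{\mathsf T}\pi$. Put $x^0=\lfloor x^*\rfloor$. By complementary slackness,

$$\bar c^{\mathsf T}(x_B-x^0)=\sum_{i\in B}|\bar c_i|\,|x_i-x_i^0|\qquad\text{whenever }0\le x_B\le u_B.\tag{10}$$

For each $i\in B$, create $u_i-x_i^0$ moves equal to column $i$ of $R$, and $x_i^0$ moves equal to its negative. Give each of them cost $|\bar c_i|$. These moves generate $\Lambda$. Let $V$ and $P(\Gamma)$ be as in Theorem 2.5.

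The vertex $x^*$ has at most $r$ fractional entries. So (I2) and (I4) give

$$\|R_B(x_B-x^0)\|_\infty\le2+r\tau_0\le3\qquad(x\in Q).\tag{11}$$

Thus each $x\in Q$ with $\bar c^{\mathsf T}(x_B-x^0)\le\Gamma$ gives a point of $P(\Gamma)$ whose total weight on the moves of variable $i$ is $|x_i-x_i^0|$.

**Step 2: searching for a multiplier.** We describe a search for a fixed integer $\Gamma\ge0$. The group $\Lambda^*$ contains $D\Delta_ie_i$ for $i\le m$. For each added row (8), it also contains $(\theta,-1/8,0,\dots,0)$. So every vector is congruent modulo $\Lambda^*$ to a point of

$$\prod_{i\le m}[0,D\Delta_i]\times[0,1]^t.$$

Divide this box into $2^\Phi(24\kappa)^r$ cubes of side $1/(24\kappa)$. Each has diameter at most $1/24$.

For a cube with center $\theta_0$, put $w^0=\lfloor V^{\mathsf T}\theta_0\rceil$. Discard the cube if $\operatorname{dist}(\theta_0,\Lambda^*)<7/24$. This is a least-squares test, because a point $\theta^*\in\Lambda^*$ so close to $\theta_0$ must solve $V^{\mathsf T}\theta^*=w^0$. In each remaining cube, look for $\theta$ with

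$$\max_{\xi\in P(\Gamma)}\sum_j|\theta^{\mathsf T}v_j-w_j^0|\,\xi_j\le2\kappa^{C_0}.\tag{12}$$

Merge the copies of each move, introduce variables bounding the absolute values, and dualize the maximum. This turns (12) into an LP feasibility problem of polynomial size. The search *succeeds* if one of these LPs is feasible.

Within a cube, $|\theta^{\mathsf T}v_j-w^0_j|\le13/24$, and therefore $|\theta^{\mathsf T}v_j-w_j^0|\le2\|\theta^{\mathsf T}v_j\|_{\mathbb T}$. Alternative (b) of Theorem 2.5 is invariant under translating $\theta$ by $\Lambda^*$, and a cube containing such a $\theta$ is not discarded. So (b) makes the search succeed. Consequently, *if the search fails at $\Gamma$, then (a) holds for $\Gamma$.*

If it succeeds, round $\theta$ within its cube to the grid of mesh $1/(24\kappa\|u\|_1)$. There are at most $\|u\|_1$ moves, so the sum in (12) changes by at most 1. We obtain

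$$\operatorname{dist}(\theta,\Lambda^*)\ge\tfrac14,\qquad\sum_j\|\theta^{\mathsf T}v_j\|_{\mathbb T}\,\xi_j\le3\kappa^{C_0}\quad(\xi\in P(\Gamma)).\tag{13}$$

Let $\Gamma_{\max}$ be the total cost of all moves. There are three cases.

- If the search fails at $0$, declare $Q$ *terminal* with budget $0$.
- If it succeeds at $\Gamma_{\max}$, pass $Q$ and the resulting $\theta$ to Step 3.
- Otherwise, binary search gives a $\Gamma$ with success at $\Gamma-1$ and failure at $\Gamma$. Branch on $\bar c^{\mathsf T}(x_B-x^0)$. The child where it is at least $\Gamma$ is terminal with budget $\Gamma$. Pass the other child to Step 3, with the $\theta$ found for $\Gamma-1$.

**Step 3: the next stage.** Append to $R$ the row $\rho$ that (8) defines from $\theta$. By (13) and Step 1, it satisfies (I3), since $2\cdot8\cdot3\kappa^{C_0}=H$. By (I1), (I3) and (I5), its integer vector $w$ has width at most $(H+4D)/8$. Enumerate $w$. This restores (I1).

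Let $l=\nu(t+1)$, so that $l<L$. Call the last $2^l$ added rows *recent*. At stage $t+1$ they have level $l$. Every other row keeps its level, which is at least $l+1$.

Let $J$ be the set of $i\in B$ at which some recent row has an entry of absolute value larger than $\tau_l$. Move $J$ from $B$ to $S$. This restores (I2), and (I3) persists. Lemma A.4 gives (I6). Summing (I3) over the recent rows, before the move, gives

$$\operatorname{diam}_J(Q)\le\kappa H/\tau_l\le D/\kappa,$$

which proves (I5).

It remains to restore (I4). If a row $\rho$ is not recent, then $\rho_J^{\mathsf T}x_J$ has width at most $\tau_{l+1}\kappa H/\tau_l=1/\kappa$. So (I4) already holds for it.

For each recent row $\rho$, enumerate the vector $\lfloor D\rho_S\rceil$, extended by zeros. Its width is at most $4D^2$ by (I5). On each child, $\rho_S^{\mathsf T}x_S$ has width at most $\operatorname{diam}_S(Q)/(2D)\le1/2$. By (I1), so does $\rho_B^{\mathsf T}x_B$. The resulting nodes are stage-$(t+1)$ nodes.

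**Step 4: terminal nodes.** Let $Q$ be terminal with budget $\Gamma$. Then (a) holds for $\Gamma$, and $\bar c^{\mathsf T}(x_B-x^0)\ge\Gamma$ on $Q$.

We first shift the variables in $S$. Apart from the variable bounds, $Q$ can be described by at most $\kappa^2$ constraints. So a vertex $\tilde x$ of $Q$ has at most $\kappa^2$ coordinates strictly between their bounds. For $i\in S$, set

$$y_i=\begin{cases}u_i-x_i&\text{if }\tilde x_i=u_i,\\x_i-\max\{0,\lfloor\tilde x_i\rfloor-D\}&\text{otherwise.}\end{cases}$$

By (I5), we have $y\ge0$ and $\sum_{i\in S}y_i\le3\kappa^2D$ on $Q$. The *type* of $i\in S$ consists of its column of $A$ and the case used above. There are at most $4^K$ types. By (8), variables of one type have the same column of $R$.

To *fix* a set $J\subseteq S$, enumerate in order the restrictions to $J$ of the rows of $A$ and of the vectors $w$ in (8). Row $i$ of $A$ has width at most $\Delta_iD$. Once the earlier rows of $R_Jx_J$ are constant, the next $w_J$ has width at most $D/2$. So fixing $J$ makes $R_Jx_J$ constant and ends in at most $2^K(D+1)^r$ nodes.

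For $J\subseteq S$, define

$$\operatorname{opt}(J,\sigma,h)=\min\Big\{c_J^{\mathsf T}x_J:x_J\in\mathbb Z^J,\ 0\le x_J\le u_J,\ y_J\ge0,\ R_Jx_J=\sigma,\ \sum_{i\in J}y_i=h\Big\}.$$

*Claim. Suppose that $R_Jx_J=\sigma$ and $\sum_{i\in J}y_i=h\in\mathbb Z$ on a descendant of $Q$. Below that node there is a tree of size $D^{O(\Phi\log(h+2))}$ on whose leaves $c_J^{\mathsf T}x_J\ge\operatorname{opt}(J,\sigma,h)$.*

If $h=0$, then $x_J$ is a fixed integer vector. If $J$ has one type, the bounds and the equation $\sum_Jy_i=h$ define an integral polytope on which $R_Jx_J$ is constant. In both cases no branching is needed.

Otherwise, order the types in $J$, and consider the prefix sums of $y$ over whole types. By binary search, enumerating at most $2K$ of these sums, find a type at which the prefix sum passes from at most $h/2$ to more than $h/2$. This partitions $J$ into $J_1,J_2,J_3$, where $J_2$ is that type. The three sums of $y$ are constant, and those of $J_1$ and $J_3$ are at most $h/2$.

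Now fix $J_1$. Then $R_{J_a}x_{J_a}$ is constant for $a=1,2,3$. So far we have used $D^{O(\Phi)}$ nodes. At each resulting node, let $o_1,o_2,o_3$ be the values of $\operatorname{opt}$ for the three parts. Their sum is at least $\operatorname{opt}(J,\sigma,h)$. By the one-type case, $o_2$ is finite and $c_{J_2}^{\mathsf T}x_{J_2}\ge o_2$.

- If $o_1$ or $o_3$ is infinite, recurse on that part. All leaves are then empty.
- Otherwise, branch on $c_{J_1}^{\mathsf T}x_{J_1}\le o_1-1$ versus $c_{J_1}^{\mathsf T}x_{J_1}\ge o_1$. In the first child, recurse on $J_1$, which gives only empty leaves. In the second, recurse on $J_3$, after which all three bounds hold.

Each recursive call at least halves $h$. This proves the claim.

To finish the terminal node, fix $S$ and enumerate $\sum_{i\in S}y_i$. By (I1), $R_Bx_B$ is now a constant $\sigma_B$. If $\sigma_B\notin\Lambda$, then Lemma A.1(2) gives an enumeration with no children.

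If $\sigma_B\in\Lambda$, then by (11) alternative (a) applies to $\sigma_B-R_Bx^0$. Applying the selected moves to $x^0$ gives an integer vector $0\le z_B\le u_B$ with $R_Bz_B=\sigma_B$. By (10), every point $x$ of the node satisfies

$$\bar c^{\mathsf T}(z_B-x^0)\le\Gamma\le\bar c^{\mathsf T}(x_B-x^0).$$

Since $R_Bz_B=R_Bx_B$, it follows that $c_B^{\mathsf T}z_B\le c_B^{\mathsf T}x_B$.

Apply the claim with $J=S$. If a resulting leaf contains a point $x$, then the value of $\operatorname{opt}$ is finite and is attained by some $z_S$. The integer vector $z=(z_B,z_S)$ respects the bounds and satisfies $Rz=Rx$, so $Az=b$. Hence $c^{\mathsf T}x\ge c^{\mathsf T}z\ge\mathrm{OPT}$. The tree therefore solves (1).

**Size.** Along a path from the root to a terminal node, the number of branchings and enumerations is

$$O\Big(\Phi+\sum_{t\le\Phi}2^{\nu(t)}\Big)=O(\Phi\log\Phi).$$

Each has $D^{O(1)}$ children. Below each terminal node there are $D^{O(\Phi\log D)}$ nodes. Since $\log D=O(\log^2K)$ and $\Phi=O(K+m\log^2K)$, the total is $2^{O(\Phi\log^2D)}$, which is (2).

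**Time and space.** Every multiplier has denominator dividing $24\kappa\|u\|_1$, and the entries of $R$ are at most 4 in absolute value. There are at most $\Phi$ stages, so $R$ and all branching vectors have polynomial encoding length. Step 2 solves $2^\Phi(24\kappa)^r$ LPs for each of polynomially many budgets, one LP at a time.

The values $\operatorname{opt}(J,\sigma,h)$ are computed by the recursion in the claim. Try every middle type, every division of $h$ in which the outer parts are at most $h/2$, and every candidate for $R_{J_1}x_{J_1}$. The candidates lie in a cube of side $8h$ and are listed as in (9). The one-type case is solved greedily. This takes time $D^{O(\Phi\log D)}$ times a polynomial, and polynomial space.

Finally, traverse the tree depth first, storing each enumeration as one equation and a counter. In this representation the depth is polynomial. The stated time and space bounds follow. ∎

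**Remark B.1.** If $c=0$ and (1) is infeasible, the tree uses only enumerations. Indeed, $\Gamma_{\max}=0$ in Step 2. In Step 4, every application of the claim has $\operatorname{opt}=\infty$, so it never branches on cost.

*Proof of Corollary 2.4.* Let $U=\|u\|_\infty+1$, and replace $c$ by $U^nc+(1,U,\dots,U^{n-1})$. An optimum of the new program is optimal for (1). Compute the new optimal value as the smallest LP value of a leaf. If it is finite, the base-$U$ digits of its residue modulo $U^n$ are the coordinates of that optimum. ∎

### B.3 Proofs for Section 3

*Proof of Theorem 3.1.* If (1) is infeasible, replace $c$ by $0$ and apply Theorem 2.3, Remark B.1 and Lemma A.1(3).

Otherwise we raise the LP bound one unit at a time. One CG cut makes $c^{\mathsf T}x\ge v$ valid, where $v$ is the LP value rounded up. Suppose now that the current polytope $Q$ satisfies $c^{\mathsf T}x\ge v$ for an integer $v<\mathrm{OPT}$.

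Adding the equation $c^{\mathsf T}x=v$ to (1) gives an infeasible program whose parameter $K$ is at most $K'$. Its relaxation is emptied by $2^{O(K'\log^6K')}$ CG cuts. The cuts with the same normal vectors empty its subset $Q\cap\{c^{\mathsf T}x=v\}$, which is a face of $Q$. Lift them to $Q$ one at a time by Lemma A.1(4). The resulting polytope satisfies $c^{\mathsf T}x>v$, so one more cut gives $c^{\mathsf T}x\ge v+1$.

By Lemma A.1(5), we reach $\mathrm{OPT}$ after $2^{O(K'\log K')}$ such rounds. ∎

*Proof of Theorem 3.2.* Let $G=\{0,\dots,\Delta\}^{m-2}$ and $K_0=m\log(2\Delta)$, so that $|G|\ge2^{K_0/6}$. For $F\subseteq G$, take one variable for each $g\in G$. Its column is $(g,1,0)$ if $g\in F$, and $(-g,0,1)$ otherwise. Let $b=(0,1,1)$. The polytope $\{x\ge0:Ax=b\}$ lies in the unit cube. It has no integer point, because such a point would select the same $g$ from $F$ and from its complement.

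Suppose that $k$ CG cuts empty this polytope. Write $Ax=b$ as $2m$ inequalities. We recall the standard multiplier form of a CG cut [5]. For an integer system $Cx\le d$, $x\ge0$, LP duality shows that every CG cut is implied by $x\ge0$ and some inequality $\lfloor\lambda^{\mathsf T}C\rfloor x\le\lfloor\lambda^{\mathsf T}d\rfloor$ with $\lambda\ge0$. Given the system, $\lambda$ may be replaced by its fractional part.

So there are multipliers $\lambda^j\in[0,1)^{2m+j-1}$, for $j\le k$, whose cuts make the system infeasible. Let $\lambda^{k+1}\ge0$ be a Farkas certificate for the final system. For $a\in\mathbb Z^m$, define the Chvátal functions [4]

$$f_j(a)=\big\lfloor(\lambda^j)^{\mathsf T}(a,-a,f_1(a),\dots,f_{j-1}(a))\big\rfloor,\qquad\psi(a)=(\lambda^{k+1})^{\mathsf T}(a,-a,f_1(a),\dots,f_k(a)).$$

The function $\psi$ is superadditive and nonnegative on every column, and $\psi(b)<0$. Since $\psi(g,1,0)+\psi(-g,0,1)\le\psi(b)$, we conclude that

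$$F=\{g\in G:\psi(g,1,0)\ge0\}.$$

We count the sets that can arise in this way. On the points $(g,1,0)$, induction gives $|f_j|\le2^jm\Delta$. Given $f_1,\dots,f_{j-1}$ on these points, the values of $f_j$ are determined by at most $N=|G|(2^{k+1}m\Delta+1)$ linear threshold tests on $\lambda^j$. The same holds for the signs of $\psi$ and the vector $\lambda^{k+1}$.

In dimension at most $2m+k$, a family of $N$ such tests has at most $(N+1)^{2m+k}$ outcomes. The number of sets $F$ that are refutable with $k$ cuts is therefore at most

$$(N+1)^{(2m+k)(k+1)}=2^{O((k+K_0)^3)}.$$

If all $2^{|G|}$ sets are refutable with $k$ cuts, then $k+K_0=\Omega(2^{K_0/18})$. For large $K_0$, this gives $k=2^{\Omega(K_0)}$. ∎
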